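# SHARP DIRECTIONAL CONVERGENCE RATES FOR STEEPEST DESCENT ON MULTICLASS NONSEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast steepest descent on the multiclass cross-entropy risk approaches its max-margin direction, without assuming separability. Let $\tau$ be the logarithm of the cumulative step size. For a norm whose modulus of convexity has power type $q$, the known rate is $O(\tau^{-1/q})$. We prove the rate $O(\tau^{-r/q})$, where $r\in[1,2]$ is the power type of the modulus of smoothness, with an extra factor $\log\tau$ when $r=q=2$. This rate is attained for every pair $(r,q)$ with $r>1$. The standard norms do better. Every entrywise $\ell_p$ norm with $1<p<\infty$ has worst-case rate $\Theta(\log\tau/\tau)$, the same as gradient descent. Schatten norms have a *transition at $p=3$*: the worst-case rate is $\Theta(\log\tau/\tau)$ for $p\le3$ and $\Theta(\tau^{-2/(p-1)})$ for $p>3$. Under strict complementarity, both families converge at rate $O(1/\tau)$.

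## 1 INTRODUCTION

When the logistic risk has no minimizer, the weights of a linear classifier diverge, and the implicit bias of training is described by their limiting direction. For gradient descent on separable binary data, the speed of this limit is well understood. The iterates stay within $O(\log\log t)$ of the max-margin ray, so the directional error is $O(\log\log t/\log t)$ (Soudry et al., 2018).

For other norms and for nonseparable data, the strongest result we know is due to Anonymous (2026). That paper splits the weight matrix into a bounded and an escaping component. It shows that the normalized margin of the latter is within $O(1/\tau)$ of the optimum, where $\tau$ is the logarithm of the sum of the step sizes. Its Theorem 5.3 converts this into a directional error $O(\tau^{-1/q})$ through the modulus of convexity.

That conversion applies to every matrix with nearly optimal margin, and it uses nothing else about the trajectory. We show that the trajectory is much closer to the limit than its margin certifies. Our contributions are as follows.

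- **Reduction to a flow.** The iterates stay within bounded distance of a curve that solves an autonomous equation up to an exponentially small error. Our step-size condition is weaker than that of Anonymous (2026) (Section 3).
- **General norms.** The exponent improves from $1/q$ to $r/q$, where $r$ measures the smoothness of the norm (Section 4.1).
- **Entrywise and Schatten norms.** A second potential function gives still faster rates for these families (Section 4.2).
- **Matching lower bounds.** Each worst-case rate in the table is attained on a small separable dataset (Section 5).

| Norm | Anonymous (2026) | Exact worst-case rate |
|---|---|---|
| $q$-convex and $r$-smooth, $1<r<q$ | $O(\tau^{-1/q})$ | $\tau^{-r/q}$ |
| Entrywise, $1<p<\infty$ | $O(\tau^{-1/\max\{p,2\}})$ | $\log\tau/\tau$ |
| Schatten, $1<p\le3$ | $O(\tau^{-1/\max\{p,2\}})$ | $\log\tau/\tau$ |
| Schatten, $3<p<\infty$ | $O(\tau^{-1/p})$ | $\tau^{-2/(p-1)}$ |

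All upper bounds hold for every choice among steepest directions.

## 2 SETUP

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, $\Pi_{\mathcal H}$ for orthogonal projection, and $p'=p/(p-1)$. Positive constants $c,C$ may change from line to line. They may depend on the data, the norm and the run, but not on time.

**Risk and steepest descent.** Take examples $(x_i,y_i)\in\mathbb R^D\times[K]$ for $i\in[N]$, and let $W\in\mathbb R^{K\times D}$ have rows $w_k^\top$. A *pair* $j=(i,k)$ with $k\ne y_i$ has score gap $\Delta_j(W)=(w_k-w_{y_i})^\top x_i$. The risk is

$$R(W)=\frac1N\sum_i\log\Big(1+\sum_{k\ne y_i}e^{\Delta_{(i,k)}(W)}\Big).$$

The data are *separable* if some $W$ makes all gaps negative. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and fix $\beta$ such that the convex function $R$ is $\beta$-smooth for it. With $\mathcal F(G)=\arg\max_{\|S\|\le1}\langle G,S\rangle$ and $G_t=\nabla R(W_t)$, steepest descent is

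$$W_{t+1}=W_t-\eta_t\|G_t\|_*S_t,\qquad S_t\in\mathcal F(G_t),\qquad W_0=0.\tag{1}$$

Put $T_t=1+\sum_{n<t}\eta_n$, $\tau_t=\log T_t$, $R_\star=\inf R$ and $\delta_t=R(W_t)-R_\star$.

**Decomposition.** The following construction is from Anonymous (2026). Let $\mathcal S$ be the common kernel of the gaps. Let $\mathcal Z$ be the span of the sets $\mathcal F(G)$ with $0\ne G\perp\mathcal S$, and define

$$\mathcal M=\operatorname{span}\{U\in\mathcal Z:\Delta_j(U)\le0\text{ for all }j\},\qquad\mathcal E=\mathcal Z\cap\mathcal M^\perp .$$

Then $W_t=U_t+V_t$ with $U_t\in\mathcal M$ and $V_t\in\mathcal E$. Let $\mathcal J_\star$ be the set of pairs whose gap does not vanish identically on $\mathcal M$. Deleting their terms from $R$ gives the reduced risk $R_0$, which is invariant under translation by $\mathcal M$. We assume throughout that $R$ has no minimizer, which is equivalent to $\mathcal J_\star\ne\varnothing$.

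We use three facts from that paper (Theorem 3.1, Lemma D.2 and Theorem 4.3).

1. On $\mathcal E$, $R_0$ is coercive and is strongly convex on compact convex sets. Its minimum is $R_\star$, attained at a unique $V_\star$.
2. Some $U\in\mathcal M$ has $\Delta_j(U)<0$ for all $j\in\mathcal J_\star$.
3. If $0<\eta_t\le1/\beta$ and $T_t\to\infty$, then $\delta_t$ decreases to $0$.

**Convexity and smoothness of the norm.** These notions always refer to the restriction of the norm to $\mathcal M$. Let $1\le r\le2\le q<\infty$. The norm is *$q$-convex* if $\|(x+z)/2\|\le1-c\|x-z\|^q$ on the unit ball. It is *$r$-smooth* if $\|x+z\|+\|x-z\|\le2+C\|z\|^r$ whenever $\|x\|=1$. Every norm is $1$-smooth. For $1<p<\infty$, the entrywise and Schatten $p$-norms are $\max\{p,2\}$-convex and $\min\{p,2\}$-smooth (Ball et al., 1994).

From now on the norm is $q$-convex. For $0\ne g\in\mathcal M$, let $\|g\|_\circ$ be the maximum of $\langle g,\cdot\rangle$ on the unit ball of $\mathcal M$, and let $\mathsf u(g)$ be the unique maximizer. The map $\mathsf u$ is continuous and is the gradient of $\|\cdot\|_\circ$.

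**Maximum margin.** For $j\in\mathcal J_\star$, define $A_j\in\mathcal M$ by $\langle A_j,U\rangle=-\Delta_j(U)$ on $\mathcal M$. The minimax theorem gives

$$\gamma:=\max_{U\in\mathcal M,\ \|U\|\le1}\ \min_{j\in\mathcal J_\star}\langle A_j,U\rangle=\min_{g\in\operatorname{conv}\{A_j\}}\|g\|_\circ>0 .$$

Fix a minimizer $g_\star$ on the right. The unique maximizer on the left is $U_\star=\mathsf u(g_\star)$. The *support pairs* are $\mathcal J_0=\{j:\langle A_j,U_\star\rangle=\gamma\}$, and $g_\star$ is a convex combination of their matrices $A_j$.

If $r>1$, then $g_\star$ is unique. We then call the problem *nondegenerate* if some such combination gives positive weight to every support pair. This is strict complementarity.

## 3 REDUCTION TO A FLOW

**Assumption 3.1.** *We have $0<\eta_t\le1/\beta$ and $T_t\to\infty$, and at least one of the following holds.*

*(a) $\sum_t\eta_t^2\,T_t^{\epsilon-1}<\infty$ for some $\epsilon\in(0,1)$.*

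*(b) The data are separable.*

*(c) $\eta_t\le1/(\Lambda\beta)$, where $\|G+H\|_*^2\le\|G\|_*^2+2\|G\|_*\langle S,H\rangle+\Lambda\|H\|_*^2$ for all $G,H$ and $S\in\mathcal F(G)$.*

Assumption 5.1 of Anonymous (2026) is case (a) with $\epsilon=1/2$. It covers $\eta_t\asymp t^{-a}$ for $1/3<a\le1$, whereas (a) covers all $0<a\le1$. Cases (b) and (c) allow constant steps. For entrywise and Schatten norms with $1<p\le2$, one may take $\Lambda=1/(p-1)$ (Ball et al., 1994).

For $j\in\mathcal J_0$ put $B_j=A_j-g_\star$. Then $B_j\perp U_\star$ and $0\in\operatorname{conv}\{B_j\}$. With positive coefficients $\mu_j$ specified in Appendix B, define on $\mathcal M$

$$\omega_j(X)=\mu_je^{-\langle B_j,X\rangle},\qquad P=\sum_{j\in\mathcal J_0}\omega_j,\qquad\xi=-\nabla\log P .$$

Thus $g_\star+\xi=\sum_j(\omega_j/P)A_j$ and $\xi\perp U_\star$. Some $\langle B_j,X\rangle$ is always nonpositive, so $\inf P>0$.

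**Proposition 3.2** (Limiting flow)**.** *Under Assumption 3.1, $\|V_t-V_\star\|=O(1/T_t)$. Moreover, there is a Lipschitz curve $X:[s_0,\infty)\to\mathcal M$ with $W_t=X(\tau_t/\gamma)+O(1)$ and $X(s)=sU_\star+O(s^{1-1/q})$ such that, almost everywhere,*

$$\dot X(s)=\mathsf u\big(g_\star+\xi(X(s))\big)+O(e^{-cs}).\tag{2}$$

The first assertion improves the bound $O(T_t^{-1/2})$ of Anonymous (2026, Theorem 4.3).

*Proof sketch.* A single step may have a large component outside $\mathcal M$, so we group the steps into short blocks. The average direction of a block nearly lies in the unit ball of $\mathcal M$, and it decreases the logarithmic excess risk at nearly the best possible speed. Uniform convexity then identifies this average. Appendix B contains the proof. □

## 4 DIRECTIONAL CONVERGENCE

Define the directional error

$$\varepsilon_t=\Big\|\frac{W_t}{\|W_t\|}-U_\star\Big\|\le2\Big\|\frac{\gamma W_t}{\tau_t}-U_\star\Big\|.\tag{3}$$

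Our upper bounds hold for the right-hand side of Equation 3. Since $V_t$ is bounded, they also hold with $U_t$ in place of $W_t$.

### 4.1 General norms

The main tool controls the partial minimization of $P$ along a subspace, even when the infimum is not attained.

**Lemma 4.1** (Partial minimization)**.** *For a subspace $\mathcal L\subseteq\mathcal M$, let $E_{\mathcal L}(X)=P(X)-\inf_{z\in\mathcal L}P(X+z)$. Then $E_{\mathcal L}$ is locally Lipschitz and differentiable, with $\nabla E_{\mathcal L}\perp U_\star$ and $\Pi_{\mathcal L}\nabla E_{\mathcal L}=\Pi_{\mathcal L}\nabla P$. On all of $\mathcal M$,*

$$E_{\mathcal L}+|\nabla E_{\mathcal L}|\le C\,|\Pi_{\mathcal L}\nabla P|.$$

*If the problem is nondegenerate, then also $E_{\mathcal L}\le C|\Pi_{\mathcal L}\nabla P|^2$ on each sublevel set of $P$.*

**Theorem 4.2** (Rate for general norms)**.** *Suppose that Assumption 3.1 holds and that the norm is $q$-convex and $r$-smooth. Then*

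$$\varepsilon_t=\begin{cases}O(\tau_t^{-r/q}),&r<q,\\ O(\log\tau_t/\tau_t),&r=q=2.\end{cases}$$

The case $r=1$ is the rate of Anonymous (2026). Any smoothness of power type $r>1$ improves it.

*Proof sketch.* Let $v=\mathsf u(g_\star+\xi)-U_\star$. Along the flow, $E_{\mathcal M}$ decreases at speed at least $c(|\xi|^{r'}+|v|^q)$, up to exponentially small errors. The first term and Lemma 4.1 give $E_{\mathcal M}=O(s^{1-r})$. The second term then gives $\int_s^\infty|v|^q=O(s^{1-r})$. Hölder's inequality on dyadic intervals bounds the total drift; see Appendix C.2. □

### 4.2 Entrywise and Schatten norms

**Theorem 4.3** (Rates for $p$-norms)**.** *Suppose that Assumption 3.1 holds, and let $1<p<\infty$.*

*(i) For the entrywise $\ell_p$ norm, $\varepsilon_t=O(\log\tau_t/\tau_t)$.*

*(ii) For the Schatten $p$-norm, $\varepsilon_t=O(\log\tau_t/\tau_t)$ if $p\le3$, and $\varepsilon_t=O(\tau_t^{-2/(p-1)})$ if $p>3$.*

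*(iii) For either norm, if the problem is nondegenerate, then $W_t=\gamma^{-1}\tau_tU_\star+O(1)$ and $\varepsilon_t=O(1/\tau_t)$.*

For example, take the entrywise $\ell_{10}$ norm and $\eta_t\asymp t^{-1/2}$. The guarantee improves from $(\log t)^{-1/10}$ to $\log\log t/\log t$.

*Proof sketch.* Near $U_\star$, the unit sphere curves quadratically in some directions and like a $p$-th power in the others. The latter correspond to the zero entries of $U_\star$, or to its null block in the Schatten case. The estimates behind Theorem 4.2 show that the velocity $v$ is $O(1/s)$ in the more curved directions. We control the flatter directions with the potential $E_{\mathcal L}$, where $\mathcal L$ is their span.

For Schatten norms, a rotation of size $1/s$ perturbs the null block of the gradient by $s^{-2}$. The duality map turns this into a velocity $s^{-2/(p-1)}$, which exceeds $1/s$ exactly when $p>3$. See Appendices C.3 and C.4. □

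## 5 THE RATES CANNOT BE IMPROVED

All results in this section hold for every schedule satisfying Assumption 3.1. They are proved in Appendix D.

### 5.1 Degenerate problems

**Proposition 5.1.** *If the norm is $q$-convex and $r$-smooth with $r>1$, then every degenerate problem has $\varepsilon_t\ge c\log\tau_t/\tau_t$ for large $t$. For $K=D=2$, the dataset $\{(e_1,1),(e_1+e_2,1)\}$ is degenerate for every entrywise or Schatten norm with $1<p<\infty$.*

For entrywise norms, and for Schatten norms with $p\le3$, this gives a dichotomy. The error is $\Theta(\log\tau_t/\tau_t)$ on every degenerate problem and $O(1/\tau_t)$ on every other problem.

### 5.2 Slow examples

**Theorem 5.2** (Sharpness for general norms)**.** *For all $1<r\le2\le q<\infty$ with $r<q$, there are a $q$-convex, $r$-smooth norm and a separable dataset of three examples for which $\varepsilon_t=\Theta(\tau_t^{-r/q})$.*

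Letting $r\downarrow1$ shows that the exponent $1/q$ cannot be increased under $q$-convexity alone.

**Theorem 5.3** (Sharpness for Schatten norms)**.** *There is a separable dataset with $N=8$, $K=4$ and $D=3$ on which Schatten-$p$ steepest descent has $\varepsilon_t=\Theta(\tau_t^{-2/(p-1)})$ for every $3<p<\infty$.*

*Proof sketch.* Both constructions use support pairs with zero dual multiplier, whose weights decay only polynomially in $s$. The norm converts these weights into motion in a direction that no support pair detects, so the drift is never corrected. In the Schatten example, one such pair rotates the left singular space and another rotates the right singular space. The product of the two rotations drives the null block. □

## 6 RELATED WORK

**Separable linear classification.** Soudry et al. (2018) prove that gradient descent has an $O(\log\log t)$ residual on separable binary data, and a bounded residual on almost every such dataset. Theorem 4.3 determines which $p$-norms share the first property. For steepest descent, Gunasekar et al. (2018) prove margin maximization and Nacson et al. (2019) give its rate. Sun et al. (2022) bound the directional error of mirror descent. Normalized, stochastic and momentum methods are studied by Fan et al. (2025), Li et al. (2026) and Yang et al. (2026). Normalization makes the weights grow faster, so those rates in $t$ are not comparable with rates for Equation 1.

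**Nonseparable classification.** Ji & Telgarsky (2019) treat binary gradient descent and bound the *squared* directional error by $O(\log\log t/\log t)$. Anonymous (2026) is the closest work. We use its decomposition, and we follow both papers in tracking the logarithm of the excess risk.

**Techniques.** Comparing a recursion with a perturbed flow is standard in stochastic approximation (Benaïm, 1999). Monotonicity of the dual objective appears for gradient descent in Ji & Telgarsky (2021). The bound on $E_{\mathcal M}$ in Lemma 4.1 parallels Lemma 4.2 of Anonymous (2026) and the AdaBoost analysis of Mukherjee et al. (2013). Our sign-pattern proof uses the idea behind the boundedness of scaled projections (Stewart, 1989; Todd, 1990). The block diagonalization in Appendix C.3 is classical singular-subspace perturbation theory (Stewart, 1973).

## 7 DISCUSSION

The directional rate of steepest descent depends on both the convexity and the smoothness of the norm. These two exponents do not determine the rate of a particular norm: entrywise and Schatten norms share them, yet behave differently for $p>3$.

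Our bounds are asymptotic, and we have not tracked how the constants depend on the data. They do not cover $p\in\{1,\infty\}$, or constant steps on nonseparable data when $p>2$.

## REFERENCES

Anonymous. The implicit bias of steepest descent on multiclass nonseparable data. Submission to ICLR 2027, 2026.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

C. Fan, M. Schmidt, and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS*, 2025.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

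Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.

J. Li, X. Tang, and D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.

J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

I. Mukherjee, C. Rudin, and R. Schapire. The rate of convergence of AdaBoost. *JMLR*, 14, 2013.

M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro, and D. Soudry. Convergence of gradient descent on separable data. *AISTATS*, 2019.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review*, 15, 1973.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

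H. Sun, K. Ahn, C. Thrampoulidis, and N. Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. *NeurIPS*, 2022.

M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38, 1990.

Y. Yang, G. Huang, X. Wu, and S. Li. The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387, 2026.

## A PRELIMINARIES

**Lemma A.1** (Norm inequalities)**.**

*(i) If $0\ne g\in\mathcal M$ and $z$ lies in the unit ball of $\mathcal M$, then $\|g\|_\circ-\langle g,z\rangle\ge c\|g\|_\circ\|z-\mathsf u(g)\|^q$.*

*(ii) If the norm is $r$-smooth with $r>1$, then $\|g_\star+\xi\|_\circ\ge\gamma+c|\xi|^{r'}$ for $\xi\perp U_\star$ in any bounded subset of $\mathcal M$.*

*Proof.* For (i), pair $g$ with $(z+\mathsf u(g))/2$ and apply $q$-convexity.

For (ii), let $\xi\ne0$ and $z=(\xi-\gamma^{-1}\langle g_\star,\xi\rangle U_\star)/|\xi|$. Then $\|z\|\le C$, $\langle g_\star,z\rangle=0$ and $\langle\xi,z\rangle=|\xi|$. For $\sigma>0$, pairing with $g_\star$ shows that $\|U_\star-\sigma z\|\ge1$. Smoothness therefore gives $\|U_\star+\sigma z\|\le1+C\sigma^r$, and

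$$\|g_\star+\xi\|_\circ\ge\frac{\gamma+\sigma|\xi|}{1+C\sigma^r}.$$

Choose $\sigma^{r-1}=|\xi|/(2\gamma C)$. □

**Lemma A.2** (Scalar comparison)**.** *Let $E\ge0$ and $\chi$ be locally Lipschitz functions of $s\ge s_0>0$.*

*(i) Suppose $\dot E\le-cE^m+Cs^{-\lambda m}$ a.e., where $m\ge1$, $\lambda>0$ and $\lambda(m-1)\le1$. Then $E=O(s^{-\lambda})$.*

*(ii) Suppose $\dot\chi\le Ce^{-\chi}+\iota(s)$ a.e., where $\iota\ge0$ is integrable. Then $e^{\chi}=O(s)$.*

*Proof.* (i) The function $Ms^{-\lambda}$ is a supersolution wherever $cM^m\ge C+\lambda Ms^{\lambda(m-1)-1}$. There is an $s_1$ such that this holds on $[s_1,\infty)$ for all large $M$. Take $M$ so large that also $Ms_1^{-\lambda}\ge E(s_1)$.

(ii) With $\tilde\chi=\chi+\int_s^\infty\iota$, the derivative of $e^{\tilde\chi}$ is bounded above. □

## B REDUCTION TO A FLOW

We prove Proposition 3.2. For example $i$, let $n_i(W)$ be the sum of $e^{\Delta_j(W)}$ over its pairs in $\mathcal J_\star$. Let $d_i(W)$ be one plus the sum over its other pairs. For $j=(i,k)\in\mathcal J_\star$ set

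$$\mu_j=\frac{e^{\Delta_j(V_\star)}}{Nd_i(V_\star)},\qquad F(U)=\sum_{j\in\mathcal J_\star}\mu_je^{-\langle A_j,U\rangle},\qquad f=\log F .$$

Write $F_t=F(U_t)$, $\alpha_t=\eta_t\|G_t\|_*$ and $\delta_t^0=R_0(V_t)-R_\star$.

### B.1 The bounded component

The risk is nonincreasing, so $V_t$, $n_i(W_t)$ and $d_i(W_t)$ are bounded. Let $\tilde R=R-R_0=\frac1N\sum_i\log(1+n_i/d_i)$. Differentiation gives

$$\Pi_{\mathcal M}G_t=-\frac1N\sum_{j=(i,k)\in\mathcal J_\star}\frac{e^{\Delta_j(W_t)}}{d_i+n_i}A_j .$$

It follows that $\tilde R(W_t)\asymp F_t$, that $|\nabla\tilde R(W_t)|\le CF_t$, and that $\|G_t\|_*\ge-\langle G_t,U_\star\rangle\ge cF_t$. In particular $F_t\to0$. The same formulas give

$$|\tilde R(W_t)-F_t|+|\Pi_{\mathcal M}G_t-\nabla F(U_t)|\le CF_t\big(F_t+|V_t-V_\star|\big).\tag{4}$$

By Fact 2, $R_0$ and its gradient are limits of translates of $R$ and its gradient. Hence $R_0$ is $\beta$-smooth. Since $\langle\nabla R_0(W_t),S_t\rangle\ge\|G_t\|_*-CF_t$,

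$$\delta^0_{t+1}\le\delta^0_t-\tfrac12\eta_t\|G_t\|_*^2+C\eta_t\|G_t\|_*F_t\le\delta^0_t-\tfrac14\eta_t\|G_t\|_*^2+C\eta_tF_t^2 .$$

Strong convexity on $\mathcal E$ gives $\|G_t\|_*^2\ge c\delta_t^0-CF_t^2$. Therefore $\delta^0_{t+1}\le(1-c\eta_t)\delta^0_t+C\eta_tF_t^2$, where we may assume $c\le\beta$.

Also $|\log(F_{t+1}/F_t)|\le C\alpha_t=o(\eta_t)$, because $\|G_t\|_*^2\le2\beta\delta_t\to0$. For large $t$ we obtain

$$\frac{\delta^0_{t+1}}{F_{t+1}^2}\le\Big(1-\frac{c\eta_t}2\Big)\frac{\delta^0_t}{F_t^2}+C\eta_t .$$

By induction $\delta_t^0=O(F_t^2)$, and strong convexity gives $|V_t-V_\star|=O(F_t)$. Consequently $\|G_t\|_*\asymp F_t$, and Equation 4 gives $\delta_t=F_t(1+O(F_t))$.

Smoothness and convexity yield $\frac12\eta_t\|G_t\|_*^2\le\delta_t-\delta_{t+1}\le\eta_t\|G_t\|_*^2$. Since $\delta_{t+1}\asymp\delta_t$, this means $\delta_{t+1}^{-1}-\delta_t^{-1}\asymp\eta_t$. Summing,

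$$\delta_t\asymp F_t\asymp\|G_t\|_*\asymp T_t^{-1},\qquad|V_t-V_\star|=O(T_t^{-1}).\tag{5}$$

The path length $\sigma_t=\sum_{n<t}\alpha_n$ therefore satisfies $\sigma_t\asymp\tau_t$. We will also use $\sum_{n\ge t}\eta_n/T_n^2=O(1/T_t)$.

### B.2 Summability of the discretization error

Let $b_t=\langle G_{t+1}-G_t,W_{t+1}-W_t\rangle\ge0$. We claim that, for some $\epsilon\in(0,1]$,

$$\sum_{n\ge t}b_n/\delta_n=O(T_t^{-\epsilon}).\tag{6}$$

In case (a), $b_n\le\beta\alpha_n^2$. Thus $b_n/\delta_n\le C\eta_n^2/T_n\le CT_t^{-\epsilon}\eta_n^2T_n^{\epsilon-1}$ for $n\ge t$.

In case (b), $R_\star=0$. The Hessian of an example's loss is at most $C$ times the total probability of the wrong classes, so $|\nabla^2R|\le CR$. On the segment $[W_n,W_{n+1}]$ we have $R\le\delta_n$. Hence $b_n/\delta_n\le C\alpha_n^2\le C\eta_n/T_n^2$.

In case (c), co-coercivity gives $\|G_{n+1}-G_n\|_*^2\le\beta b_n$. Hence

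$$\|G_{n+1}\|_*^2\le\|G_n\|_*^2-(2/\eta_n-\Lambda\beta)b_n\le\|G_n\|_*^2-b_n/\eta_n .$$

By Equation 5, $b_n/\delta_n\le C(\|G_n\|_*-\|G_{n+1}\|_*)$, which telescopes. This proves Equation 6.

Convexity gives $\delta_{n+1}\le\delta_n-\alpha_n\|G_n\|_*+b_n$, and therefore

$$\log\delta_{n+1}-\log\delta_n\le-\alpha_n\|G_n\|_*/\delta_n+b_n/\delta_n .$$

By Equations 4 and 5, $\|G_n\|_*/\delta_n\ge\|\nabla f(U_n)\|_\circ-C/T_n$ and $\log\delta_n=f(U_n)+O(1/T_n)$. Summing, we find $a>0$ such that for all $t\le t'$,

$$f(U_t)-f(U_{t'})\ge\sum_{n=t}^{t'-1}\alpha_n\|\nabla f(U_n)\|_\circ-Ce^{-a\sigma_t}.\tag{7}$$

Equation 5 also gives

$$\|U_{t'}-U_t\|\le\sigma_{t'}-\sigma_t+Ce^{-a\sigma_t},\qquad\alpha_t\le Ce^{-a\sigma_t}.\tag{8}$$

### B.3 Block averaging

We have $\|\nabla f\|_\circ\ge\gamma$ everywhere. Equations 7 and 8 thus give $f(U_t)\le-\gamma\sigma_t+C$ and $\|U_t\|\le\sigma_t+C$. On the other hand, $f(U)\ge-\gamma\|U\|-C$. Hence $f(U_t)=-\gamma\sigma_t+O(1)$, and Equation 5 gives $\sigma_t=\tau_t/\gamma+O(1)$.

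The upper bound on $f$ implies $\langle A_j,U_t\rangle\ge\gamma\sigma_t-C$ for all $j\in\mathcal J_\star$. Apply Lemma A.1(i) to $g_\star$ and $U_t/(\sigma_t+C)$ to obtain

$$U_t=\sigma_tU_\star+O(\sigma_t^{1-1/q}).\tag{9}$$

Pairs outside $\mathcal J_0$ therefore have exponentially small weight in $\nabla f(U_t)$, and

$$-\nabla f(U_t)=g_\star+\xi(U_t)+O(e^{-c\sigma_t}).\tag{10}$$

Start at a large index $t_0$. Let $t_{n+1}$ be the first index with $\sigma_{t_{n+1}}\ge\sigma_{t_n}+e^{-a\sigma_{t_n}/2}$. By Equation 8, the block length $\ell_n=\sigma_{t_{n+1}}-\sigma_{t_n}$ is of order $e^{-a\sigma_{t_n}/2}$. Let $X$ interpolate the points $(\sigma_{t_n},U_{t_n})$ linearly, and let $Z_n$ be its slope on block $n$.

Equation 8 gives $\|Z_n\|\le1+C\ell_n$. Since $f$ is convex with Lipschitz gradient, Equation 7 gives

$$\langle-\nabla f(U_{t_n}),Z_n\rangle\ge\frac{f(U_{t_n})-f(U_{t_{n+1}})}{\ell_n}\ge\|\nabla f(U_{t_n})\|_\circ-C\ell_n .$$

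For $s$ in block $n$, put $g=g_\star+\xi(X(s))$. The map $\xi$ is Lipschitz, so Equation 10 gives $\langle g,Z_n\rangle\ge\|g\|_\circ-Ce^{-cs}$. Lemma A.1(i), applied to $Z_n/(1+C\ell_n)$, proves Equation 2 with a smaller $c$.

Finally, $X$ is Lipschitz and $X(\sigma_t)=U_t+O(1)$. Together with Equation 9, this gives the remaining claims. □

## C DIRECTIONAL CONVERGENCE

### C.1 Partial minimization

*Proof of Lemma 4.1.* As $z$ ranges over $\mathcal L$, the vector $(\langle B_j,z\rangle)_j$ takes finitely many sign patterns in $\{-,0,+\}^{\mathcal J_0}$. For each pattern, fix a representative $\hat z\in\mathcal L$ whose nonzero values $\langle B_j,\hat z\rangle$ have modulus at least $1$.

The difference $\omega_j(X)-\omega_j(X+z)$ has the sign of $\langle B_j,z\rangle$. With $\hat z$ representing the pattern of $z$,

$$\sum_j|\omega_j(X)-\omega_j(X+z)|\le\sum_j\big(\omega_j(X)-\omega_j(X+z)\big)\langle B_j,\hat z\rangle\le C\big|\Pi_{\mathcal L}\big(\nabla P(X+z)-\nabla P(X)\big)\big|.\tag{11}$$

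The constant is independent of $X$ and $z$.

Let $P_{\mathcal L}=P-E_{\mathcal L}$. This function is finite, convex and invariant under $\mathcal L$. Fix $X$ and a minimizing sequence $z_n\in\mathcal L$ with $P(X+z_n)\le P(X)$. Pass to a subsequence along which $\omega_j(X+z_n)\to\bar\omega_j$ for all $j$. For every $H\in\mathcal M$,

$$P_{\mathcal L}(X+H)\le\lim_nP(X+H+z_n)=\sum_j\bar\omega_je^{-\langle B_j,H\rangle},$$

with equality at $H=0$. A convex function touched from above by a smooth function is differentiable at the point of contact. Thus $\nabla P_{\mathcal L}(X)=-\sum_j\bar\omega_jB_j=\lim_n\nabla P(X+z_n)$. This vector is orthogonal to $\mathcal L$ by invariance. Taking the limit in Equation 11 gives

$$\sum_j|\omega_j(X)-\bar\omega_j|\le C|\Pi_{\mathcal L}\nabla P(X)|.\tag{12}$$

Since $E_{\mathcal L}=\sum_j(\omega_j-\bar\omega_j)$ and $\nabla E_{\mathcal L}=-\sum_j(\omega_j-\bar\omega_j)B_j$, all claims except the last follow.

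Now suppose $\sum_j\lambda_jB_j=0$ with every $\lambda_j>0$. On a sublevel set of $P$, all $\langle B_j,X\rangle$ are bounded below, and hence also above. So the weights $\omega_j$ are bounded away from zero there. We may take $z_n$ orthogonal to the common kernel of the $B_j$ in $\mathcal L$. Then

$$|z_n|\le C\max_j|\langle B_j,z_n\rangle|\le C\sum_j|\omega_j(X)-\omega_j(X+z_n)| .$$

Convexity gives $P(X)-P(X+z_n)\le|\Pi_{\mathcal L}\nabla P(X)|\,|z_n|$. Let $n\to\infty$ and use Equation 12. □

### C.2 General norms

Along the curve $X$, write

$$\xi=\xi(X(s)),\qquad g=g_\star+\xi,\qquad u=\mathsf u(g),\qquad v=u-U_\star,\qquad h=\|g\|_\circ-\gamma\ge0 .$$

Proposition 3.2 gives

$$\big|W_t-\gamma^{-1}\tau_tU_\star\big|\le C+\int_{s_0}^{\tau_t/\gamma}|v|\,ds .\tag{13}$$

**Lemma C.1.** *Let $r>1$. Then $P(X(s))$ is bounded and, with $\lambda=r-1$,*

$$\int_s^\infty|v|^q=O(s^{-\lambda}),\qquad c|\xi|^{r'}\le h=O(s^{-\lambda-1}).$$

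*For a nondegenerate problem, one may take $\lambda=2(r-1)$ if $r<2$, and any $\lambda>0$ if $r=2$.*

*Proof.* Since $\xi\perp U_\star$, Lemma A.1 gives

$$\langle\xi,u\rangle=h+(\gamma-\langle g_\star,u\rangle)\ge h+c|v|^q,\qquad h\ge c|\xi|^{r'} .$$

By Equation 2, $\frac d{ds}\log P=-\langle\xi,u\rangle+O(e^{-cs})$, so $P$ is bounded. For $E=E_{\mathcal M}(X(s))=P-\inf P$ we obtain

$$\dot E\le-c(h+|v|^q)+Ce^{-cs}.\tag{14}$$

Lemma 4.1 gives $h\ge cE^{r'}$, and $h\ge cE^{r'/2}$ in the nondegenerate case. Lemma A.2(i) then gives $E=O(s^{-\lambda})$ for each stated $\lambda$. Integrating Equation 14 yields $\int_s^\infty(h+|v|^q)=O(s^{-\lambda})$.

The Hessian of $\log P$ is bounded and positive semidefinite. Hence

$$\dot h=\langle u,\dot\xi\rangle=-\langle u,(\nabla^2\log P)\dot X\rangle\le Ce^{-cs}.$$

It follows that $h(s)\le\frac2s\int_{s/2}^sh+Ce^{-cs/2}=O(s^{-\lambda-1})$. □

*Proof of Theorem 4.2.* The case $r=1$ is contained in Proposition 3.2. For $r>1$, Lemma C.1 and Hölder's inequality give

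$$\int_s^{2s}|v|\le Cs^{1-1/q}s^{-(r-1)/q}=Cs^{1-r/q}.$$

Sum over dyadic intervals in Equation 13 and apply Equation 3. □

### C.3 Local geometry of $p$-norms

Let the norm be entrywise or Schatten with exponent $p$, and let $J=J_p$ be the gradient of $\frac1p\|\cdot\|^p$. This map raises the entries (keeping their signs), or the singular values, to the power $p-1$. Its inverse is $J_{p'}$. By continuity and homogeneity, for every $\kappa>0$,

$$|J(Z+Z')-J(Z)|\le\kappa|Z|^{p-1}+C_\kappa|Z'|^{p-1}.\tag{15}$$

The optimality conditions for $u$ and $U_\star$ are

$$g=(\gamma+h)\Pi_{\mathcal M}J(u),\qquad g_\star=\gamma\Pi_{\mathcal M}J(U_\star).\tag{16}$$

**Lemma C.2.** *There are an orthogonal splitting $\mathbb R^{K\times D}=\mathcal T\oplus\mathcal K$ with $U_\star,J(U_\star)\in\mathcal T$, and a positive definite operator $\mathsf H$ on $\mathcal T$, such that as $v=v_{\mathcal T}+v_{\mathcal K}\to0$,*

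$$\Pi_{\mathcal T}\big(J(U_\star+v)-J(U_\star)\big)=\mathsf Hv_{\mathcal T}+o(|v_{\mathcal T}|),\qquad\Pi_{\mathcal K}J(U_\star+v)=J(v_{\mathcal K}+\zeta_1)+\zeta_2 .$$

*Here $\zeta_1=\zeta_2=0$ for entrywise norms, and $|\zeta_1|+|\zeta_2|=O(|v_{\mathcal T}|^2)$ for Schatten norms.*

*Proof.* For entrywise norms, let $\mathcal T$ consist of the matrices supported on the nonzero entries of $U_\star$, and differentiate entry by entry.

For Schatten norms, choose orthonormal bases in which $U_\star=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ square, diagonal and positive. Let $\mathcal K$ be the lower right block. For rectangular $Y$ write $\hat Y=\begin{pmatrix}0&-Y^\top\\Y&0\end{pmatrix}$, and define

$$\Gamma(Y_1,Y_2,A,Z)=e^{\hat Y_1}\begin{pmatrix}A&0\\0&Z\end{pmatrix}e^{-\hat Y_2}=\begin{pmatrix}A&AY_2^\top-Y_1^\top Z\\Y_1A-ZY_2&Z\end{pmatrix}+O(|Y_1|^2+|Y_2|^2).\tag{17}$$

The derivative of $\Gamma$ at $(0,0,\Sigma,0)$ is invertible, so $\Gamma$ has a smooth local inverse. This inverse sends $U_\star+v_{\mathcal K}$ to $(0,0,\Sigma,v_{\mathcal K})$. Therefore $U_\star+v=\Gamma(Y_1,Y_2,A,Z)$, where $|Y_1|+|Y_2|+|A-\Sigma|=O(|v_{\mathcal T}|)$ and $Z\to0$. Orthogonal equivariance gives

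$$J(U_\star+v)=\Gamma(Y_1,Y_2,J(A),J(Z)).$$

Apply Equation 17 to both representations. The lower right blocks give $v_{\mathcal K}=Z+O(|v_{\mathcal T}|^2)$ and $\Pi_{\mathcal K}J(U_\star+v)=J(Z)+O(|v_{\mathcal T}|^2)$. The other blocks give the first formula, with

$$\mathsf H\begin{pmatrix}v_{11}&v_{12}\\v_{21}&0\end{pmatrix}=\begin{pmatrix}J'(\Sigma)v_{11}&\Sigma^{p-2}v_{12}\\v_{21}\Sigma^{p-2}&0\end{pmatrix}.$$

Here we used that $J(A)=A(A^\top A)^{p/2-1}$ is smooth on invertible matrices. Its derivative $J'(\Sigma)$ is the Hessian of a convex function. It is invertible because $J_{p'}$ is also smooth there, so it is positive definite. □

**Lemma C.3.** *For large $s$, $h\ge c(|v_{\mathcal T}|^2+|v_{\mathcal K}|^p)$.*

*Proof.* Lemma C.1 gives $\xi\to0$, hence $v\to0$. Let $\varphi(\sigma)=\langle J(U_\star+\sigma v),v\rangle$. This function is nondecreasing, and $\int_0^1\varphi=0$ because $\|u\|=\|U_\star\|$. By Equation 16,

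$$h=\langle g,v\rangle=(\gamma+h)\varphi(1),\qquad\varphi(1)=\int_0^1\big(\varphi(1)-\varphi(\sigma)\big)d\sigma\ge\tfrac12\big(\varphi(1)-\varphi(\tfrac12)\big).$$

For $\sigma\in\{\frac12,1\}$, Lemma C.2, Equation 15 and Young's inequality give

$$\varphi(\sigma)-\varphi(0)=\sigma\langle\mathsf Hv_{\mathcal T},v_{\mathcal T}\rangle+\sigma^{p-1}\|v_{\mathcal K}\|^p+o(|v_{\mathcal T}|^2+|v_{\mathcal K}|^p).$$

Indeed, $|\zeta_1|^p$ and $|\zeta_2||v_{\mathcal K}|$ are both $o(|v_{\mathcal T}|^2)$. Subtracting the two expansions proves the claim. □

### C.4 Proof of Theorem 4.3

Here $q=\max\{p,2\}$ and $r=\min\{p,2\}$. Set $\theta=2/(p-1)$ for Schatten norms with $p>3$, and $\theta=1$ otherwise.

**1. The flat subspace.** We construct $\mathcal L\subseteq\mathcal M$ such that $z=\Pi_{\mathcal L}v$ and $m=|z|+s^{-\theta}$ satisfy, for large $s$,

$$|v-z|\le Cs^{-\theta},\qquad|\Pi_{\mathcal L}\xi|\le Cm^{q-1},\qquad\langle\xi,z\rangle\ge cm^q-Cs^{-\theta q}.\tag{18}$$

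*Case $p\ge2$.* Lemmas C.1 and C.3 give $|v_{\mathcal T}|=O(1/s)$. Take $\mathcal L=\mathcal M\cap\mathcal K$. This is the kernel of $\Pi_{\mathcal T}$ on $\mathcal M$, so $|v-z|\le C|v_{\mathcal T}|=O(1/s)$. Equation 16 and Lemma C.2 give

$$\Pi_{\mathcal L}\xi=(\gamma+h)\Pi_{\mathcal L}\big(J(z+O(1/s))+\zeta_2\big).$$

The term $\zeta_2$ is zero for entrywise norms and $O(s^{-2})$ for Schatten norms. By the choice of $\theta$, it is $O(s^{-\theta(p-1)})$ in both cases. Equation 15 now gives

$$\big|\Pi_{\mathcal L}\xi-(\gamma+h)\Pi_{\mathcal L}J(z)\big|\le\kappa|z|^{p-1}+C_\kappa s^{-\theta(p-1)}.$$

Since $\langle J(z),z\rangle=\|z\|^p$, a small $\kappa$ and Young's inequality yield Equation 18.

*Case $p<2$.* Now $h=O(s^{-p\theta})$, so Lemma C.3 gives $|v_{\mathcal K}|=O(s^{-\theta})$. Take $\mathcal L=\mathcal M\cap\mathcal T$, so that $|v-z|\le C|v_{\mathcal K}|$. Equation 16 and Lemma C.2 give

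$$\Pi_{\mathcal L}\xi=\gamma\Pi_{\mathcal L}\big(J(u)-J(U_\star)\big)+O(h)=\gamma\Pi_{\mathcal L}\mathsf Hz+o(|z|)+O(s^{-\theta}).$$

As $\mathsf H$ is positive definite, Equation 18 holds with $q=2$.

**2. The second potential.** Let $E=E_{\mathcal L}(X(s))$, and write $\dot X=U_\star+z+O(s^{-\theta})$. Lemma 4.1, Equation 18 and Young's inequality give

$$\dot E\le-P\langle\xi,z\rangle+Cm^{q-1}s^{-\theta}\le-cm^q+Cs^{-\theta q},\qquad E\le Cm^{q-1}.\tag{19}$$

Thus $\dot E\le-cE^{q'}+Cs^{-\theta q}$. Since $\theta\le1$, Lemma A.2(i) gives $E=O(s^{-\theta(q-1)})=O(s^{1-\theta q})$. Integrating Equation 19 and applying Hölder's inequality, we obtain

$$\int_s^{2s}m^q=O(s^{1-\theta q}),\qquad\int_s^{2s}|v|=O(s^{1-\theta}).\tag{20}$$

Dyadic summation in Equation 13 proves (i) and (ii).

**3. Nondegenerate problems.** If $p\ge2$, take $\lambda=q$ in Lemma C.1. Then $\int_s^{2s}|v|=O(s^{-1/q})$, so $|v|$ is integrable.

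If $p<2$, Lemma C.1 gives $h=O(s^{-p\theta})$ with the new exponent $\theta=2-1/p>1$. The derivations of Equations 18 and 19 remain valid for this $\theta$. The last claim of Lemma 4.1 gives $E\le Cm^2$, so $\dot E\le-cE+Cs^{-2\theta}$. Lemma A.2(i) gives $E=O(s^{-2\theta})$, and Equation 20 follows again. Hence $|v|$ is integrable.

In both cases, Equation 13 proves (iii). □

## D LOWER BOUNDS

For any fixed $B\in\mathcal M$ orthogonal to $U_\star$, Proposition 3.2 gives

$$\varepsilon_t\ge c\,\frac{|\langle B,X(\tau_t/\gamma)\rangle|-C}{\tau_t}.\tag{21}$$

The upper bounds in Theorems 5.2 and 5.3 follow from Section 4. It remains to exhibit the drift of $X$ in each case.

### D.1 Degenerate problems

*Proof of Proposition 5.1.* Some $j\in\mathcal J_0$ has weight zero in every convex representation of $g_\star$. Otherwise, averaging representations would give one with all weights positive.

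Use Appendix C.1 with $\mathcal L=\mathcal M$. The limiting weights satisfy $\sum_l\bar\omega_lB_l=0$, so $\bar\omega_j=0$. Equation 12 and Lemma C.1 give $\omega_j(X(s))\le C|\xi|\le Cs^{1-r}$. Hence $\langle B_j,X(s)\rangle\ge(r-1)\log s-C$, and Equation 21 applies.

For the stated dataset, $\mathcal M$ is the space of matrices whose two rows sum to zero. We have $A_1=(e_1-e_2)e_1^\top$ and $A_2=A_1+(e_1-e_2)e_2^\top$. The matrix $\mathsf u(A_1)$ is a multiple of $A_1$ and has equal margins on both pairs. So it equals $U_\star$, both pairs are support pairs, and $g_\star=A_1\ne A_2$. The second pair must therefore have weight zero. □

### D.2 General norms

*Proof of Theorem 5.2.*

**The norm.** Put $k=r'/q'>1$ and $a_+=\max\{a,0\}$. Define

$$\Theta(t,b)=\big(\sqrt{t^2+b^2}+b/2\big)^{q'},\qquad\phi(a,b)=\Theta(a_+^k,b),$$

$$\Xi(x,a,b)=x^2+|a|^{r'}+b^2+\phi(a,b)+\phi(-a,-b).$$

The function $\Theta$ is convex, and it is nondecreasing in $t\ge0$. Hence $\phi$ is convex, and $\Xi$ is even, convex and coercive. Let $\{\Xi\le1\}$ be the unit ball of $\|\cdot\|_\circ$ on $\mathbb R^3$, and let $\|\cdot\|_{\mathbb B}$ be the dual norm.

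For $g_1,g_2$ in this ball, the first three terms of $\Xi$ give $\Xi((g_1+g_2)/2)\le1-c|g_1-g_2|^{r'}$. Since $\Xi$ is locally Lipschitz, $\|\cdot\|_\circ$ is $r'$-convex.

Next we check smoothness. The gradient of $\Theta$ is smooth away from $0$ and homogeneous of degree $q'-1\in(0,1]$, so it is $(q'-1)$-Hölder. Also $\partial_t\Theta(0,b)=0$, so $|\partial_t\Theta(t,b)|\le C|t|^{q'-1}$. We have $\partial_a\phi=ka_+^{k-1}\partial_t\Theta(a_+^k,b)$, and for $0\le a_1\le a_2$,

$$(a_2^{k-1}-a_1^{k-1})\,a_1^{k(q'-1)}\le a_2^{r'-1}-a_1^{r'-1}.$$

These bounds show that $\nabla\Xi$ is $(q'-1)$-Hölder on bounded sets. On the sphere $\{\Xi=1\}$,

$$\mathsf u(g)=\frac{\nabla\Xi(g)}{\langle\nabla\Xi(g),g\rangle},\tag{22}$$

and the denominator is at least $1$. Thus $\mathsf u$ is $(q'-1)$-Hölder on the sphere, and $\|\cdot\|_\circ$ is $q'$-smooth.

A norm is $q$-convex exactly when its dual is $q'$-smooth (Lindenstrauss & Tzafriri, 1979, Section 1.e). Hence $\|\cdot\|_{\mathbb B}$ is $q$-convex and $r$-smooth.

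**The data.** Take $K=2$ and the examples $e_1$, $e_1+e_2$ and $2e_1+e_3$, all with label $1$. Use the matrix norm

$$\|W\|^2=\|w_1-w_2\|_{\mathbb B}^2+|w_1+w_2|^2 .$$

Then $\mathcal M=\{w_1+w_2=0\}$. We identify it with $(\mathbb R^3,\|\cdot\|_{\mathbb B})$ through $w_1-w_2$, so that the three margin functionals are the examples themselves. Since $\Xi(e_1)=1$ and $\nabla\Xi(e_1)=2e_1$, we get $U_\star=g_\star=e_1$. The first two examples give the support pairs.

**The drift.** Along $X$ we have $g=(1,\pi,0)$ with $\pi=1/(1+e^{X_2})$. For $a>0$,

$$\nabla\Xi(x,a,0)=\big(2x,\ 2r'a^{r'-1},\ \tfrac{q'}2a^{r'/q}\big).$$

Equation 22 gives $u_2\asymp\pi^{r'-1}$ and $u_3\asymp\pi^{r'/q}$. Lemma A.2(ii), applied to $\chi=(r'-1)X_2$, gives $\pi\ge cs^{-1/(r'-1)}$. Therefore $u_3\ge cs^{-r/q}$, and $X_3\ge cs^{1-r/q}$ for large $s$. Apply Equation 21. □

### D.3 Schatten norms

*Proof of Theorem 5.3.* Put $\theta=2/(p-1)<1$.

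**The data.** Let $\mathcal H=\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$. The feature space is $\mathcal H\oplus\mathbb R\cong\mathbb R^3$, and there are four classes. The examples are:

- six points $(x,0)$, where $x$ is a permutation of $(2,1,-3)$, each labelled by the position of the entry $2$;
- the point $((2,1,-3),1)$, with label $1$;
- the point $(b,0)$ with $b=(1,-\frac12,-\frac12)$, with label $1$.

Let $W^\circ$ assign to the feature $(x,\sigma)$ the scores $(x_1,x_2,x_3,0)$. Its minimum margin is $1$, attained at exactly one pair per example. For the first seven examples, the competing class is the position of the entry $1$ in $x$. For the eighth it is class $4$. Number these pairs $1,\dots,8$.

The data are separable, the features span their space, and $J_{p'}$ preserves column spaces. Hence $\mathcal M$ consists of all matrices whose rows sum to zero. We regard these as $3\times3$ matrices mapping $\mathcal H\oplus\mathbb R$ to $\mathcal H\oplus\mathbb R\nu$, where $\nu=(1,1,1,-3)/\sqrt{12}$. With $d=(1,-1,0)$ and $\kappa=4/\sqrt{12}$,

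$$A_j=\begin{pmatrix}Q_j&0\\0&0\end{pmatrix}\ (j\le6),\qquad A_7=\begin{pmatrix}Q_7&d\\0&0\end{pmatrix},\qquad A_8=\begin{pmatrix}Q_8&0\\\kappa b^\top&0\end{pmatrix},\qquad\operatorname{tr}Q_j=1 .$$

The average of $Q_1,\dots,Q_6$ commutes with all coordinate permutations, so it equals $\frac12I$. Its Schatten $p'$-norm is $2^{-1/p}$, which is the normalized margin of $W^\circ$. Hence

$$U_\star=2^{-1/p}\operatorname{diag}(I,0),\qquad g_\star=\operatorname{diag}(\tfrac12I,0),\qquad\mathcal J_0=\{1,\dots,8\}.$$

**The upper left block.** Since $P$ is bounded along $X$ and $\sum_{j\le6}B_j=0$, each $\langle B_j,X\rangle$ with $j\le6$ is bounded.

Two of $Q_1,\dots,Q_6$ are $\frac12dd^\top\pm\frac32dn^\top$, where $n=(1,1,-2)$. The permutations of $dd^\top$ span the symmetric operators on $\mathcal H$, and $dn^\top$ is not symmetric. So $Q_1,\dots,Q_6$ span all operators on $\mathcal H$, and the matrices $Q_j-\frac12I$ with $j\le6$ span the trace-free ones. The trace-free part of the block $X_{11}$ is therefore bounded. Writing $\pi_j=\omega_j/P$, we conclude that

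$$\pi_7\asymp e^{-\chi_7},\qquad\pi_8\asymp e^{-\chi_8},\qquad\text{where }\chi_7=d^\top X_{12},\quad\chi_8=\kappa X_{21}b.\tag{23}$$

**The steepest direction.** Lemma C.1 with $r=2$ gives $|\xi|=O(1/s)$. Thus

$$g=\begin{pmatrix}Q&\pi_7d\\\pi_8\kappa b^\top&0\end{pmatrix},\qquad|Q-\tfrac12I|+\pi_7+\pi_8=O(1/s).$$

Use the chart in Equation 17 at $g_\star$ to write $g=\Gamma(Y_1,Y_2,A,Z)$. Here $Z$ is a scalar, and $Y_1$, $Y_2$ and $A-\frac12I$ are $O(1/s)$. Computing the determinant of $g$ in two ways gives

$$Z\det A=-\kappa\pi_7\pi_8\,(b^\top Q^{-1}d)\det Q .$$

Since $b^\top d=3/2$, we get $Z=-(3\kappa+o(1))\pi_7\pi_8=O(s^{-2})$. The off-diagonal blocks of Equation 17 then give $Y_2=O(\pi_7+s^{-2})$ and $Y_1=O(\pi_8+s^{-2})$.

The steepest direction is

$$u=\|g\|_*^{1-p'}\,\Gamma\big(Y_1,Y_2,J_{p'}(A),-|Z|^{1/(p-1)}\big).$$

Expanding it with Equation 17 yields

$$|u_{12}|\le C(\pi_7+s^{-1-\theta}),\qquad|u_{21}|\le C(\pi_8+s^{-1-\theta}),\qquad u_{22}\le-c(\pi_7\pi_8)^{1/(p-1)}+Cs^{-2}.\tag{24}$$

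**The drift.** By Equations 2, 23 and 24, both $\chi_7$ and $\chi_8$ satisfy $\dot\chi\le Ce^{-\chi}+Cs^{-1-\theta}$. Lemma A.2(ii) gives $\pi_7,\pi_8\ge c/s$. The last bound in Equation 24 now gives $\dot X_{22}\le-cs^{-\theta}$ for large $s$. Hence $X_{22}\le-cs^{1-\theta}$ eventually, and Equation 21 gives $\varepsilon_t\ge c\,\tau_t^{-2/(p-1)}$. □
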